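\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\imp}{\Rightarrow}
\newcommand{\eqi}{\Leftrightarrow}
\newcommand{\arr}{\mathbin{\rightsquigarrow}}
\newcommand{\lra}{\hookrightarrow}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\El}{\mathit{El}\,}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Prf}{\mathit{Prf}\,}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pick}{\mathsf{pick}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\rp}{\mathrel{\triangleleft}}

\title{Translating Away Excluded Middle, Extensionality\\ and Choice in Higher-Order Arithmetic}
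\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic of \textsc{HOL Light} is higher-order arithmetic with excluded middle, extensionality and Hilbert's choice operator $\eps$. Known refinements of Kuroda's translation remove the first two principles. We remove all three. We translate the monomorphic sentences over any finite signature into intuitionistic higher-order arithmetic, where $\eps$ remains only as a symbol without any axiom. The translation keeps the connectives, transforms monomorphic proofs in polynomial time, and maps each sentence to one that is equivalent to it in the source logic. It therefore preserves and reflects provability. A second version translates polymorphic libraries with constant and type definitions in polynomial time. It preserves the meaning of the $\eps$-free sentences of arithmetic up to any order fixed in advance. We show that a relativization that is uniform in the types cannot both eliminate choice and keep all functions at all orders. Finally, we turn proofs of first-order geometric statements about natural numbers and inhabited types into intuitionistic proofs of the same statements, in polynomial time for each fixed statement.
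\end{abstract}

\section{Introduction}

The $\lambda\Pi$-calculus modulo theory~\cite{CD07} and its implementation \textsc{Dedukti} are used to move proofs between proof assistants. More than twenty thousand theorems of \textsc{HOL Light} have reached \textsc{Rocq} in this way~\cite{BG26}. They arrive with three axioms: functional extensionality, propositional extensionality and a choice operator. Together, these imply the excluded middle. To use such a library constructively, one has to translate all these principles away.

In first-order logic, this is the role of double-negation translations such as Kuroda's~\cite{Kur51}. Such a translation $P\mapsto P^*$ sends $\bot$ to a contradiction and has two properties:
\begin{enumerate}[label=(\roman*)]
\item \emph{soundness}: a classical proof of $P$ from $\Gamma$ gives an intuitionistic proof of $P^*$ from $\Gamma^*$;
\item \emph{characterization}: the classical system proves $P\eqi P^*$.
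\end{enumerate}
Brown and Rizkallah extended Kuroda's translation to higher-order logic~\cite{BR14}, and handled extensionality by adding partial equivalence relations~\cite{BR13}. Traversi\'e studied Property~(ii)~\cite{Tra24b}, carried the translation to the $\lambda\Pi$-calculus modulo theory, and proposed to apply it to the \textsc{HOL Light} library~\cite{Tra24a}.

Choice stands in the way of this plan. Inserting double negations does not change the classical meaning of an axiom, so it cannot make choice provable. G\"odel's constructible sets~\cite{God40} do make choice provable, but they lose Property~(ii), since the continuum hypothesis becomes provable as well. In set theory there is an easy repair: keep the universe if choice holds, and use the constructible sets otherwise. In higher-order logic this case distinction cannot be written as a proposition. Choice is a scheme over infinitely many types, and a proof may use it at types far above those of its conclusion.

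\paragraph{Contribution.}
We give a translation with both properties for higher-order arithmetic with excluded middle, extensionality and choice (Theorems~\ref{thm_sound} and~\ref{thm_back}). It applies to all monomorphic sentences over a finite signature, including those that mention the choice operator $\eps$, and it transforms monomorphic proofs in polynomial time. The target is intuitionistic higher-order logic with Peano's axioms. It retains the symbol $\eps$ and assumes nothing about it.

The idea is to test this symbol. We ask it for well-orderings of the successive power sets, up to the first wrong answer, and we keep the functions that are constructible from the last correct answer. Each type runs only finitely many tests, yet all types agree on which functions to keep. The remaining functions satisfy choice whatever the answers are. When $\eps$ is a genuine choice operator, no function is lost.

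A variant with a fixed number of tests translates polymorphic libraries with constant and type definitions, one declaration at a time and in polynomial time (Theorem~\ref{thm_lib}). For this variant we prove Property~(ii) for $\eps$-free sentences of bounded order. No relativization that is uniform in the types can be sound and keep all functions at all orders (Theorem~\ref{thm_nogo}). For first-order statements about natural numbers and inhabited types, we remove the relativization from the conclusion. For the geometric ones, we remove the double negations too (Theorem~\ref{thm_geo}).

\paragraph{Outline of the paper.}
Section~\ref{sec_hol} fixes the theories. Section~\ref{sec_con} develops constructible relations in higher-order logic. Section~\ref{sec_tr} defines the translation and proves its two properties. Section~\ref{sec_lib} deals with polymorphism, and Section~\ref{sec_geo} with statements that need no relativization.

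\section{Higher-Order Arithmetic in the $\lambda\Pi$-Calculus Modulo Theory}
\label{sec_hol}

This section introduces the source and target theories, together with an intermediate classical theory in which most of our reasoning takes place.

\subsection{Three Theories}

We use the encoding of~\cite{Tra24a}. Simple types, called \emph{sorts}, are terms of type $\Set$, and $\El\sigma$ is the type of the terms of sort $\sigma$. There are rewrite rules $\El o\lra\Prop$ and $\El(\sigma\arr\tau)\lra\El\sigma\to\El\tau$. The proofs of a proposition $P$ have type $\Prf P$. The connectives $\top,\bot,\neg,\wedge,\vee,\imp$, the polymorphic quantifiers $\forall,\exists$ and the rules of intuitionistic natural deduction are typed constants. We work in the fragment
\begin{align*}
&\textit{Sorts} & \sigma,\tau &::= o\mid\iota\mid a\mid d\,\vec\sigma\mid\sigma\arr\tau\\
&\textit{Terms} & t,u &::= x\mid c\,\vec\sigma\mid t\,u\mid\lambda x:\El\sigma.\,t\\
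&\textit{Formulas} & A,B &::= \Prf t\mid A\to B\mid\Pi x:\El\sigma.\,A\mid\Pi a:\Set.\,A\\
&\textit{Proofs} & \pi &::= h\mid\lambda h:A.\,\pi\mid\pi\,\pi'\mid\lambda x:\El\sigma.\,\pi\mid\pi\,t\mid\lambda a:\Set.\,\pi\mid\pi\,\sigma
\end{align*}
where $d$ and $c$ are constants and $h$ is a variable or a constant. We write $x=y$ for the Leibniz equality $\forall p.\,p\,x\imp p\,y$.

\begin{definition}[Theories]
The theory $\T_i$ consists of this encoding, the constants $0$ and $s$ on the sort $\iota$, and Peano's axioms: $s$ is injective, $0$ is not a successor, and induction holds for every predicate. The theory $\T_c$ adds the excluded middle. The theory $\T_\eps$ further adds a constant $\eps:\Pi a:\Set.\,(\El a\to\Prop)\to\El a$ and, at all sorts, the axioms
\[
p\,x\imp p\,(\eps\,a\,p),\qquad(\forall x.\,f\,x=g\,x)\imp f=g,\qquad(p\eqi q)\imp p=q.
\]
\end{definition}

The rules and axioms of \textsc{HOL Light} are derivable in $\T_\eps$, with $\iota$ as the type of individuals.

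A \emph{signature} $\Sigma$ is a finite list of base sorts $b:\Set$ and of constants of closed sorts. A \emph{sentence} is a term of sort $o$ without free term variables or sort variables. For sentences $\Gamma,P$ and $k\in\{i,c,\eps\}$, we write $\Gamma\vdash_kP$ when $P$ is provable from $\Gamma$ in $\T_k$, in the language extended with $\Sigma$ and the symbol $\eps$. For $k=i$ and $k=c$, no axiom mentions $\eps$.

A proof is \emph{monomorphic} if it has no sort variable and each polymorphic constant in it is applied to closed sorts. These are the natural deduction proofs of Church's simple type theory. Every proof of $\Gamma\vdash_kP$ becomes monomorphic by $\beta$-normalization, because the types of the constants quantify over sorts only in front.

The proofs that we produce may use definitions and lemmas, as \textsc{Dedukti} files do. We measure their size without unfolding them. A term or lemma is \emph{fixed} if it does not depend on the input of the translation. It may be polymorphic.

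\subsection{Kuroda's Translation}

The translation $t\mapsto t^{Ku}$ of~\cite{Tra24a} replaces $\mathit{Prf}$ by $\lambda p.\,\Prf(\neg\neg p)$ and $\forall$ by $\lambda a.\lambda p.\,\forall\,a\,(\lambda x.\,\neg\neg(p\,x))$. It replaces each deduction rule, including the excluded middle, by a fixed intuitionistic proof. The other constants are kept, and their types and rewrite rules are translated. Theorem~1 of~\cite{Tra24a} states that $\Gamma\vdash t:A$ in the classical theory implies $\Gamma^{Ku}\vdash t^{Ku}:A^{Ku}$ in the translated intuitionistic theory.

\begin{lemma}
\label{lem_ku}
A proof of $A$ in $\T_c$, possibly with definitions, lemmas and additional symbols, gives in linear time a proof of $A^{Ku}$ in $\T_i$ with the same additional symbols. Moreover, $\vdash_\eps P\eqi P^{Ku}$ for every sentence $P$.
\end{lemma}

\begin{proof}
For the first claim, it remains to prove the translated Peano axioms in $\T_i$. Instantiating $p$ with $\lambda z.\,x=z$ shows that $(x=y)^{Ku}$ implies $\neg\neg(x=y)$, and the converse is immediate. The two axioms on $s$ follow. The translated induction axiom follows from induction on $\lambda n.\,\neg\neg(p\,n)$. The second claim holds because the excluded middle and extensionality give $\forall^{Ku}\sigma=\forall\,\sigma$~\cite{Tra24b}.
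\end{proof}

Our task is thus to go from $\T_\eps$ to $\T_c$.

\subsection{Sets without Extensionality}
\label{sec_sets}

We use ordinary set notation inside $\T_c$, with its standard reading~\cite{Gan56,HJP80}. A \emph{set} is a sort with a partial equivalence relation $\approx$, which serves as its equality. Its elements are the $x$ such that $x\approx x$. Subsets and relations are predicates that are \emph{saturated}, that is, invariant under $\approx$. They are equal when they have the same elements. A \emph{map} is a total functional relation. We write $\N$ for $\iota$ with Leibniz equality.

Finite sums and products, quotients, power sets and sets of finite words are given by fixed terms. The usual choice-free proofs give, in $\T_c$, Cantor's theorem, the comparability of well-ordered sets, recursion along a well-ordering with values in a given set, the satisfaction relation of a first-order structure, and the Tarski--Vaught test. There is one restriction. A lemma may begin with ``for every set'', which is a product over a sort variable, but a proposition cannot quantify over all sets.

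\section{Constructible Relations}
\label{sec_con}

In this section, we develop the part of G\"odel's theory of relative constructibility that we need. We use an iterated truth predicate, in the manner of Takeuti~\cite{Tak65} and of Koepke and Koerwien~\cite{KK06}. Everything is proved in $\T_c$. Statements about an arbitrary arity or an arbitrary defining formula are schemes, and the translations use only finitely many of their instances.

\subsection{Scales and Codes}

An \emph{oracle} $O=(Z,E)$ is a well-ordered set $Z$ with a binary relation $E$. We fix an oracle throughout the section. When a well-ordered set is isomorphic to an initial segment of another, the isomorphism is unique and we treat it as an inclusion. A \emph{scale} is a well-ordered set that has $Z$ as an initial segment. It is a scale \emph{for} $X_1,\dots,X_k$ if these well-ordered sets are also initial segments of it.

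\begin{definition}[Structure of a scale]
Let $\Lambda$ be a scale. The universe of the structure $\A(\Lambda)$ is the set of finite words over $\N\sqcup\Lambda$, where letters are identified with words of length one. Its relations are concatenation, the set $\Lambda$, the relation $E$, an order $\prec$ and a set $\Tr$. The order $\prec$ compares words by length and then lexicographically, with $\N$ before $\Lambda$. It is a well-ordering.

For $\beta\in\Lambda$, let $\A_\beta$ be the substructure of the words whose letters are in $\N$ or below $\beta$. Let $(\varphi_n)_{n\in\N}$ enumerate the first-order formulas of this language in one free variable. We set
\[
\Tr=\{\beta\,n\,w\mid\beta\in\Lambda,\ n\in\N,\ w\in\A_\beta,\ \A_\beta\models\varphi_n(w)\}.
\]
A \emph{code} is a word $c$ whose first letter is in $\Lambda$. It denotes the set of words $[c]=\{w\mid c\,w\in\Tr\}$.
\end{definition}

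The set $\Tr$ is defined by recursion on $\beta$, since $\A_\beta$ contains no word that begins with a letter $\geq\beta$. From now on, ``definable'' means first-order definable with parameters, unless we specify the parameters. We use three observations.
\begin{enumerate}[label=(\alph*)]
\item If the scale $\Lambda$ is an initial segment of $\Lambda'$, then $\A(\Lambda)$ is a substructure of $\A(\Lambda')$, and its codes denote the same sets in both. This follows by induction on $\beta$.
\item The universe of $\A_\beta$ is definable from $\beta$, so formulas can be relativized to it. Each initial segment of $\Lambda$ is definable, and each letter in $\N$ is definable without parameters.
\item Every set definable in $\A_\beta$ has a code $\beta\,n\,p$ with $p\in\A_\beta$. Indeed, we can replace the parameters by their letters and let $p$ list these letters. We choose $\varphi_n$ so that it splits its argument after $|p|$ letters and applies the given definition to the rest.
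\end{enumerate}

We need a scale that can be named in a proposition. Given $X_1,\dots,X_k$, let $V$ be the set of finite words over $\N\sqcup Z\sqcup X_1\sqcup\dots\sqcup X_k$. Let $\Theta(\vec X)$ be the set of isomorphism classes of well-ordered quotients of subsets of $V$, ordered by length. As in Hartogs' theorem, $\Theta(\vec X)$ is well-ordered, and each of these quotients is isomorphic to the segment below its own class. In particular, $\Theta(\vec X)$ is a scale for $\vec X$.

\begin{definition}[Constructible relation]
Let $X_1,\dots,X_k$ be well-ordered sets. A relation $R\subseteq X_1\times\dots\times X_k$, seen as a set of words of length $k$, is \emph{$O$-constructible} if it has a code in $\A(\Theta(\vec X))$.
\end{definition}

This is a proposition of higher-order logic. It is invariant under isomorphisms of the oracle and of the $X_i$. We omit $O$ when it is clear. The next lemma shows that longer scales give nothing more.

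\begin{lemma}[Condensation]
\label{lem_cond}
Let $\Lambda$ be any scale for $\vec X$. Every relation $R\subseteq X_1\times\dots\times X_k$ that is definable in $\A(\Lambda)$ is constructible.
\end{lemma}

\begin{proof}
After adding a last element to $\Lambda$, we may assume by (a) and (c) that $R=[c]$. Let $I$ be the longest of $Z,X_1,\dots,X_k$. Let $M$ be the set of words that are definable in $\A(\Lambda)$ from $c$ and letters of $I$. The $\prec$-least witness of a formula with parameters in $M$ lies in $M$, so $M$ is an elementary substructure. A word and the list of its letters are definable from each other. Hence $M$ is the set of all words over $\N\sqcup\Delta$, where $\Delta=M\cap\Lambda$. Since $I\subseteq\Delta$, the set $\Delta$ is a scale for $\vec X$.

We claim that $M=\A(\Delta)$ as structures. Only $\Tr$ has to be checked, and we proceed by induction on the first letter $\beta\in\Delta$. By the induction hypothesis, the part of $M$ below $\beta$ is $\A(\Delta)_\beta$. Let $w$ be in this part, and let $\varphi_n^\beta$ be the relativization of $\varphi_n$ given by (b). Then
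\[
\A(\Lambda)_\beta\models\varphi_n(w)\iff\A(\Lambda)\models\varphi_n^\beta(w)\iff M\models\varphi_n^\beta(w)\iff\A(\Delta)_\beta\models\varphi_n(w),
\]
which proves the claim. So $c$ denotes $R\cap M=R$ in $\A(\Delta)$.

Each element of $\Delta$ is determined by the number of a formula and a list of letters of $I$. Thus $\Delta$ is a quotient of a subset of $V$, and it is isomorphic to an initial segment of $\Theta(\vec X)$. We conclude by (a).
\end{proof}

\begin{lemma}[Enumeration]
\label{lem_enum}
Let $W$ be a set of words definable in $\A(\Lambda)$, ordered by $\prec$. There are a scale $\Lambda'$ with initial segment $\Lambda$, an initial segment $C$ of $\Lambda'$, and an isomorphism $e:C\to W$ that is definable in $\A(\Lambda')$.
\end{lemma}

\begin{proof}
Let $\Lambda'$ be the ordered sum $\Lambda+\{\theta\}+W$. Since $W$ embeds in $\Lambda'$, there is an isomorphism $e$ from an initial segment $C$ onto $W$. For $\xi\in C$, let $\xi^+$ be the copy of $e(\xi)$ in the last summand. The map $\xi\mapsto\xi^+$ is increasing, so $\xi\leq\xi^+$.

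By (b), a single formula defines $W$ in $\A(\Lambda')$ and in every $\A_\beta$ with $\beta>\theta$. Let $\psi(\eta,w)$ be the following first-order formula: $\eta\in\Lambda'$, $w\in W$, and for some code $c$ the relation $c\,\eta'\,w'\in\Tr$ is an order isomorphism from $\{\eta'\in\Lambda'\mid\eta'<\eta\}$ onto $\{w'\in W\mid w'\prec w\}$. In each of these structures, $\psi(\eta,w)$ implies that the two segments are really isomorphic, hence that $\eta\in C$ and $w=e(\eta)$.

We show by induction on $\xi\in C$ that the set $e_\xi=\{\eta\,e(\eta)\mid\eta<\xi\}$ has a code with no letter above $\xi^+$. For $\eta<\xi$, the structure $\A_{\xi^+}$ contains $\eta$, $e(\eta)$ and a code of $e_\eta$, so it satisfies $\psi(\eta,e(\eta))$. Restricting $\psi$ to the initial segment below $\xi$ therefore defines $e_\xi$ in $\A_{\xi^+}$, and (c) gives the code. It follows that $\psi$ defines $e$ in $\A(\Lambda')$.
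\end{proof}

\subsection{Closure Properties}

Let $J=\{x\mid\exists y.\ x\,E\,y\}$. We call the oracle \emph{rich} for a set $U$ if every subset of $J$ has the form $\{x\mid x\,E\,y\}$ and there is no injection from $J$ into $U$.

\begin{proposition}
\label{prop_clo}
Let $X,Y,X_1,\dots,X_k$ be well-ordered sets.
\begin{enumerate}
\item The relation $E$, the order of $X$ and the inclusions of initial segments are constructible. So is every relation that is first-order definable from constructible relations, with variables and parameters in well-ordered sets.
\item If $S\subseteq X_1\times\dots\times X_k$ is constructible and is ordered lexicographically, then the projections $S\to X_i$ are constructible.
\item Let $F$ be the set of constructible maps $X\to Y$, ordered by their $\prec$-least codes in $\A(\Theta(X,Y))$. Then $F$ is well-ordered, and $\{(f,x,y)\mid f(x)=y\}\subseteq F\times X\times Y$ is constructible.
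\item If the oracle is rich for $X_1\times\dots\times X_k$, then every subset of this product is constructible.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Take a scale that is longer than all the sets involved and than their scales $\Theta$, for instance their ordered sum. By (a) and (b), the sets and the given relations are definable in its structure. So is the new relation, and Lemma~\ref{lem_cond} applies.

2. Apply Lemma~\ref{lem_enum} to $W=S$. The $i$-th projection sends $\xi$ to the $i$-th letter of $e(\xi)$. It is definable, hence constructible.

3. Let $W$ be the set of codes $c$ such that $[c]$ is a map $X\to Y$ and no smaller code denotes $[c]$. This set is definable in $\A(\Theta(X,Y))$ and is isomorphic to $F$. With $e$ given by Lemma~\ref{lem_enum}, evaluation is the definable relation $e(\xi)\,x\,y\in\Tr$.

4. Let $U$ be the product, ordered lexicographically. Since $J$ does not inject into $U$, the set $U$ is isomorphic to an initial segment of $J$. By items 1 and 2, the resulting injection $U\to J\to Z$ and the projections $U\to X_i$ are constructible. Each subset of $U$ is the inverse image of some $\{x\mid x\,E\,y\}$. We conclude by item 1.
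\end{proof}

\subsection{Ordered Sorts}

We want the translation to leave abstraction and application untouched. Maps must then be represented by terms of function sorts, although $\T_c$ has no description operator. We therefore equip each sort with an operator of its own.

\begin{definition}[Ordered sort]
An \emph{ordered sort} $X$ consists of a sort $a$, a relation $\leq$ on $a$ and a term $\mu$ of sort $(a\arr o)\arr a$. We write $x\in X$ for $x\leq x$, and $x\approx y$ for $x\leq y\wedge y\leq x$. We require that $\leq$ is transitive, relates only elements of $X$, and makes $(a,\approx)$ a nonempty well-ordered set. We also require that $\mu\,p$ is a least element of $X$ satisfying $p$, whenever $p$ is saturated and holds somewhere in $X$.
\end{definition}

For saturated predicates $p$ and $q$, where $q$ holds somewhere in $X$, we set
\[
\pick(p,q)=\mu\,\bigl(\lambda x.\ q\,x\wedge(p\,x\vee\neg\exists y\in X.\,p\,y\wedge q\,y)\bigr).
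\]
This is the least element satisfying $p$ and $q$ if there is one, and the least element satisfying $q$ otherwise. We write $\pick(p)$ when $q$ is always true.

Let $X$ and $Y$ be ordered sorts on $a$ and $b$. A function $f$ of sort $a\arr b$ is \emph{compatible} if $x\approx x'$ implies $f\,x\approx f\,x'$. Its \emph{graph} is the map $\{(x,y)\in X\times Y\mid f\,x\approx y\}$. Conversely, every map $R:X\to Y$ is the graph of the compatible function $\lambda x.\,\mu_Y\,(R\,x)$. The same notions apply to several arguments.

\begin{definition}[Exponential]
An ordered sort $F$ on $a\arr b$ is an \emph{$O$-exponential} of $X$ and $Y$ if:
\begin{enumerate}
\item its elements are exactly the compatible functions whose graph is $O$-constructible;
\item two elements are equivalent exactly when they have the same graph;
\item the relation $f\,x\approx y$ on $F\times X\times Y$ is $O$-constructible.
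\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem_exp}
Fixed terms build, from $O$, $X$ and $Y$, an $O$-exponential $\mathit{Exp}_O(X,Y)$.
\end{lemma}

\begin{proof}
Let $f\leq g$ mean that $f$ and $g$ are compatible, that their graphs are constructible, and that these graphs are in the order of Proposition~\ref{prop_clo}(3). The three conditions hold, and constant functions show that the sort is nonempty. Define
\[
\mu\,p=\lambda x.\ \mu_Y\,(\lambda y.\ \exists f.\ \text{``$f$ is a least element satisfying $p$''}\wedge f\,x\approx y).
\]
If $p$ is saturated and $f$ is a least element satisfying it, then $\mu\,p\,x\approx f\,x$ for all $x\in X$. So $\mu\,p$ is compatible and has the same graph as $f$, which gives $\mu\,p\approx f$.
\end{proof}

\begin{lemma}[Currying]
\label{lem_curry}
Let $F_{k+1}=Y$, and let $F_i$ be an $O$-exponential of $X_i$ and $F_{i+1}$ for $1\leq i\leq k$. If $g$ is a compatible function of $k$ arguments from $X_1,\dots,X_k$ to $Y$ with a constructible graph, then $g\in F_1$.
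\end{lemma}

\begin{proof}
We proceed by induction on $k$, the case $k=1$ being the definition. Write $\vec x$ for the first $k-1$ arguments. The graph of $g\,\vec x$ is a section of the graph of $g$, so $g\,\vec x\in F_k$. As a function of $\vec x$ with values in $F_k$, $g$ is compatible. Its graph is
\[
\{(\vec x,f)\mid\forall x\in X_k.\ \forall y\in Y.\ g\,\vec x\,x\approx y\eqi f\,x\approx y\},
\]
which is constructible by Proposition~\ref{prop_clo}(1). The induction hypothesis applies.
\end{proof}

\section{A Translation for Extensionality and Choice}
\label{sec_tr}

In this section, we fix a signature $\Sigma$ and consider closed sorts only. We define a relativization $t\mapsto t^\circ$ from $\T_\eps$ to $\T_c$, and we compose it with Kuroda's translation.

\subsection{Translation of Sorts and Terms}

Let $H_0$ be the disjoint union of $\N$ and of the base sorts of $\Sigma$, each with Leibniz equality. Let $H_{k+1}$ be the power set of $H_k$. We put
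\[
w_k=\eps\,(\lambda w.\ \text{``$w$ is a well-ordering of $H_k$''}),\qquad
G_k=\bigwedge_{j\leq k}\text{``$w_j$ is a well-ordering of $H_j$''}.
\]
In $\T_c$ we know nothing about $w_k$, but we can reason by cases on $G_k$.

\begin{definition}[Oracles]
We define an oracle $O_k$ on a subset of $H_k$. The oracle $O_0$ is empty. If $G_{k+1}$ holds, then $O_{k+1}$ is the set $H_{k+1}$ ordered by $w_{k+1}$, with $E=\{(\{u\},y)\mid u\in y\}$. Otherwise, $O_{k+1}$ is the image of $O_k$ under $u\mapsto\{u\}$.
\end{definition}

This case distinction defines relations, so it is written with connectives alone. The \emph{rank} of a sort is $0$ for $o$, $\iota$ and the base sorts, and $r(\sigma\arr\tau)=\max(r(\sigma),r(\tau))+7$.

\begin{definition}[Translation of sorts]
For each sort $\sigma$, we define a sort $\sigma^\circ$ and an ordered sort $X_\sigma$ on it.
\begin{itemize}
\item $o^\circ=o$. The order is implication, and $\mu\,p=\neg(p\,\bot)$.
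\item $\iota^\circ=\iota\arr o$. The elements of $X_\iota$ are the singletons $\{n\}$, ordered like $\N$.
\item $b^\circ=b\arr o$ for a base sort $b$. If $G_0$ holds, the elements of $X_b$ are the singletons, ordered by $w_0$. Otherwise, its only element is the empty subset.
\item $(\sigma\arr\tau)^\circ=\sigma^\circ\arr\tau^\circ$ and $X_{\sigma\arr\tau}=\mathit{Exp}_{O_r}(X_\sigma,X_\tau)$, where $r=r(\sigma\arr\tau)$.
\end{itemize}
For $\iota$ and $b$, we take $\mu\,p=\lambda u.\,\exists x.\ \text{``$x$ is a least element satisfying $p$''}\wedge x\,u$.
\end{definition}

The symbol $\eps$ provides an element of $b$, so $X_b$ is nonempty. Different function sorts use different oracles. The next proposition is the key point: any sufficiently high oracle describes them all.

\begin{proposition}[Coherence]
\label{prop_coh}
Let $r=r(\sigma\arr\tau)$ and $N\geq r$. Then $\T_c$ proves that $X_{\sigma\arr\tau}$ is an $O_N$-exponential of $X_\sigma$ and $X_\tau$, and that it contains every compatible function if $G_r$ holds. These proofs can be built in time polynomial in $N$ and in the size of the sort.
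\end{proposition}

\begin{proof}
We first show by induction that each $X_\rho$ injects into $H_{r(\rho)}$. This is clear at rank $0$. Singletons inject $H_k$ into $H_{k+1}$, and Kuratowski pairs inject $H_k\times H_k$ into $H_{k+2}$. Let $m=r-7$. Then $X_\sigma\times X_\tau$ injects into $H_{m+2}$, so $X_{\sigma\arr\tau}$ injects into $H_{m+3}$ by taking graphs. This completes the induction. It also shows that both products
\[
X_\sigma\times X_\tau\qquad\text{and}\qquad X_{\sigma\arr\tau}\times X_\sigma\times X_\tau
\]
inject into $H_{m+5}=H_{r-2}$.

It suffices to prove that $O_r$ and $O_N$ have the same constructible relations on these two products.
\begin{itemize}
\item Suppose that $G_r$ fails. Then $G_k$ fails for all $k\geq r$, so $O_N$ is isomorphic to $O_r$.
\item Suppose that $G_r$ holds. Then $O_N$ is isomorphic to $O_j$, where $j\geq r$ is the largest index up to $N$ such that $G_j$ holds. In $O_j$, the set $J$ of singletons is in bijection with $H_{j-1}$, and each of its subsets has the form $\{x\mid x\,E\,y\}$. By Cantor's theorem, $J$ does not inject into $H_{r-2}$. Thus $O_N$ is rich for both products, and so is $O_r$. By Proposition~\ref{prop_clo}(4), all relations on these products are constructible for both oracles.
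\end{itemize}
For the time bound, we name the components of each $H_k$, $G_k$, $O_k$ and $X_\rho$ by definitions. The injections are composites of polynomially many instances of fixed injections. In the two cases above, isomorphism with $O_r$ and richness for $H_{r-2}$ pass from $O_k$ to $O_{k+1}$ by fixed lemmas, given these injections.
\end{proof}

To translate the constants, we use a relation $u\rp_\sigma x$ between $\sigma$ and $\sigma^\circ$, read ``$x$ represents $u$'':
\begin{align*}
p\rp_o q&\quad:=\quad p\eqi q\\
u\rp_b x&\quad:=\quad x\in X_b\wedge\forall v.\,(x\,v\eqi v=u)&&\text{for $b=\iota$ or a base sort}\\
f\rp_{\sigma\arr\tau}g&\quad:=\quad g\in X_{\sigma\arr\tau}\wedge\forall u.\forall x.\ u\rp_\sigma x\imp f\,u\rp_\tau g\,x.
\end{align*}
By induction on $\sigma$, the theory $\T_c$ proves that $\lambda x.\,u\rp_\sigma x$ is saturated and holds only in $X_\sigma$. We also use the saturated predicate
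\[
\Ch_\sigma\,e\quad:=\quad\forall p\in X_{\sigma\arr o}.\ \forall x\in X_\sigma.\ p\,x\imp p\,(e\,p).
\]

\begin{definition}[Translation of terms and formulas]
\label{def_tr}
Variables and connectives are unchanged. With $c$ ranging over the constants of $\Sigma$, we set
\begin{align*}
(t\,u)^\circ&=t^\circ\,u^\circ&(\lambda x:\El\sigma.\,t)^\circ&=\lambda x:\El\sigma^\circ.\,t^\circ\\
(\forall\,\sigma)^\circ&=\lambda p.\,\forall x.\,x\in X_\sigma\imp p\,x&(\exists\,\sigma)^\circ&=\lambda p.\,\exists x.\,x\in X_\sigma\wedge p\,x\\
0^\circ&=\lambda n.\,n=0&s^\circ&=\lambda x.\lambda n.\,\exists m.\,x\,m\wedge n=s\,m\\
c^\circ&=\pick(\lambda x.\,c\rp x)&(\eps\,\sigma)^\circ&=\pick(\lambda e.\,\eps\,\sigma\rp e,\ \Ch_\sigma).
\end{align*}
On formulas, we set $(\Prf t)^\circ=\Prf t^\circ$, $(A\to B)^\circ=A^\circ\to B^\circ$ and
\[
(\Pi x:\El\sigma.\,A)^\circ=\Pi x:\El\sigma^\circ.\ \Prf(x\in X_\sigma)\to A^\circ.
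\]
The translation of a sentence $P$ is $P^*=\neg\neg(P^\circ)^{Ku}$.
\end{definition}

The sentence $P^*$ depends only on $P$ and $\Sigma$, not on a proof. It has the connectives of $P$, with relativized quantifiers and Kuroda's double negations. In particular, $\bot^*$ is $\neg\neg\bot$. Since constants are replaced by closed terms, $t\mapsto t^\circ$ commutes with substitution and preserves conversion.

\subsection{Embedding into Intuitionistic Logic}

To instantiate a relativized quantifier with $t^\circ$, we need a proof that $t^\circ$ is in the domain. In this subsection, $N$ is above the ranks of all the sorts in use. By Proposition~\ref{prop_coh}, we can work with the single oracle $O_N$.

\begin{lemma}[Certificates]
\label{lem_cert}
Let $t$ be a term of sort $\sigma$ with free variables $x_i$ of sorts $\sigma_i$. We can build in polynomial time a proof $\langle t\rangle$ in $\T_c$ of $t^\circ\in X_\sigma$ from the hypotheses $x_i\in X_{\sigma_i}$.
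\end{lemma}

\begin{proof}
We start with the constants. The case of $0$ is clear. The connectives, the translated quantifiers, $s^\circ$ and $\lambda p.\,\pick(p)$ are compatible. Their graphs are first-order definable from orders and evaluation relations. By Proposition~\ref{prop_clo}(1) and Lemma~\ref{lem_curry}, they belong to their ordered sorts. The last of them satisfies $\Ch_\sigma$. Hence $(\eps\,\sigma)^\circ$ belongs to its ordered sort and satisfies $\Ch_\sigma$, whatever $\eps$ is. The case of $c^\circ$ follows from the specification of $\pick$.

The same argument applies, at all sorts, to the combinators
\[
\mathsf I=\lambda x.\,x,\qquad\mathsf K=\lambda xy.\,x,\qquad\mathsf B=\lambda hfx.\,h\,(f\,x),\qquad\Phi=\lambda hfgx.\,h\,(f\,x)\,(g\,x).
\]
For instance, $\Phi\,h\,f\,g\,x\approx z$ holds exactly when there are $u,v,k$ with $f\,x\approx u$, $g\,x\approx v$, $h\,u\approx k$ and $k\,v\approx z$.

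Membership is preserved by application. It is therefore enough to write $t$, up to $\beta$-conversion, as an applicative combination of these combinators, of constants and of free variables. We do so for $\lambda\vec y.\,t$, where $\vec y=y_1,\dots,y_k$, by recursion on $t$. If $t$ is an abstraction, we add its variable to $\vec y$. Otherwise we use the following conversions, in which exponents denote iterated application:
\begin{align*}
\lambda\vec y.\,u\,v&\equiv_\beta(\Phi^k\,\mathsf I)\,(\lambda\vec y.\,u)\,(\lambda\vec y.\,v)\\
\lambda\vec y.\,y_i&\equiv_\beta\mathsf K^{i-1}\,((\mathsf B\,\mathsf K)^{k-i}\,\mathsf I)\\
\lambda\vec y.\,z&\equiv_\beta\mathsf K^k\,z\qquad\text{for a constant or any other variable $z$.}
\end{align*}
The number of combinators at each node of $t$ is linear in $k$. Their sorts have size linear in the total size of the sorts of $\vec y$ and of the subterms at that node. So the number of lemma instances, their sizes and the required $N$ are polynomially bounded.
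\end{proof}

\begin{lemma}[Axioms]
\label{lem_ax}
If $A$ is the type of a deduction rule or axiom of $\T_\eps$ at closed sorts, then a proof of $A^\circ$ in $\T_c$ can be built in polynomial time.
\end{lemma}

\begin{proof}
The rules for the connectives and the excluded middle only gain unused hypotheses. The rules for the quantifiers become the usual derived rules for relativized quantifiers.

For $x,y\in X_\sigma$, the proposition $(x=y)^\circ$ is equivalent to $x\approx y$. Indeed, the elements of $X_{\sigma\arr o}$ are saturated, and $\lambda z.\,x\approx z$ is one of them by Proposition~\ref{prop_clo}(1). Functional extensionality now follows from the second condition on exponentials. Propositional extensionality follows from the definition of $X_o$. The choice axiom is $\Ch_\sigma\,(\eps\,\sigma)^\circ$, which we proved above.

The function $s^\circ$ sends $\{n\}$ to $\{s\,n\}$, which gives the two axioms on $s$. For the induction axiom with predicate $p$, we use induction on $\lambda n.\,p\,\{n\}$.

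Each of these arguments is a fixed lemma about ordered sorts and exponentials. We instantiate it using Proposition~\ref{prop_coh}.
\end{proof}

\begin{theorem}[Soundness]
\label{thm_sound}
Let $\Gamma,P$ be sentences over $\Sigma$. If $\Gamma\vdash_\eps P$, then $\Gamma^*\vdash_iP^*$. From a monomorphic proof, the intuitionistic proof is computed in polynomial time.
\end{theorem}

\begin{proof}
Take a monomorphic proof. In contexts, we replace $h:A$ by $h:A^\circ$. We replace $x:\El\sigma$ by $x:\El\sigma^\circ$ followed by $\hat x:\Prf(x\in X_\sigma)$. Proof constants are translated by Lemma~\ref{lem_ax}, proof variables are unchanged, and
\begin{align*}
(\lambda h:A.\,\pi)^\circ&=\lambda h:A^\circ.\,\pi^\circ&(\pi\,\pi')^\circ&=\pi^\circ\,\pi'^\circ\\
(\lambda x.\,\pi)^\circ&=\lambda x.\lambda\hat x.\,\pi^\circ&(\pi\,t)^\circ&=\pi^\circ\,t^\circ\,\langle t\rangle.
\end{align*}
By induction on the typing derivation, $\pi:A$ gives $\pi^\circ:A^\circ$ in $\T_c$. Application to a term uses commutation with substitution, and the conversion rule uses preservation of conversion. Certificates never occur in formulas, so they need not respect conversion.

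Each node costs polynomial time, and we obtain $\Gamma^\circ\vdash_cP^\circ$. Lemma~\ref{lem_ku} turns this into $\Gamma^*\vdash_iP^*$.
\end{proof}

\subsection{Back to the Source Theory}

We now reason in $\T_\eps$, where every test succeeds.

\begin{lemma}
\label{lem_bij}
For each sort $\sigma$, the theory $\T_\eps$ proves that $\rp_\sigma$ is a bijection between $(\sigma,=)$ and $(X_\sigma,\approx)$.
\end{lemma}

\begin{proof}
By Zermelo's theorem, each $H_k$ has a well-ordering. The choice axiom then shows that $w_k$ is one. So each $G_k$ is provable, and by Proposition~\ref{prop_coh} each $X_{\sigma\arr\tau}$ contains all compatible functions.

We proceed by induction on the sort. The case of $o$ is propositional extensionality. The cases of $\iota$ and of the base sorts follow from the definitions and from $G_0$.

Consider $\sigma\arr\tau$. By choice and functional extensionality, taking graphs is a bijection from this sort to the set of maps $\sigma\to\tau$. Taking graphs is also a bijection from $X_{\sigma\arr\tau}$ to the set of all maps $X_\sigma\to X_\tau$. The bijections $\rp_\sigma$ and $\rp_\tau$ identify these two sets of maps, and $f\rp g$ says exactly that the two graphs are identified.
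\end{proof}

\begin{theorem}[Characterization]
\label{thm_back}
For every sentence $P$ over $\Sigma$, we have $\vdash_\eps P\eqi P^*$. Consequently, for all sentences $\Gamma,P$ over $\Sigma$,
\[
\Gamma\vdash_\eps P\quad\text{if and only if}\quad\Gamma^*\vdash_iP^*.
\]
\end{theorem}

\begin{proof}
Let $t$ have free variables $\vec x$. We show by induction on $t$ that $\T_\eps$ proves $t\rp t^\circ[\vec x\leftarrow\vec y]$ from the hypotheses $x_i\rp y_i$. The membership conditions in $\rp$ come from Lemma~\ref{lem_cert}.
\begin{itemize}
\item Variables, applications and abstractions follow from the definition of $\rp$. So do the connectives, $0$ and $s$.
\item For the quantifiers, suppose that $p\rp q$. Since $\rp_\sigma$ is a bijection, $p$ holds everywhere exactly when $q$ holds everywhere in $X_\sigma$. The same goes for ``somewhere''.
\item A constant $c$ of $\Sigma$ has a representative by Lemma~\ref{lem_bij}, and $c^\circ$ picks one.
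\item Let $e$ represent $\eps\,\sigma$. We check that $\Ch_\sigma\,e$ holds. Suppose that $q\in X_{\sigma\arr o}$, $y\in X_\sigma$ and $q\,y$. Take $p\rp q$ and $x\rp y$. Then $p\,x$ holds, hence $p\,(\eps\,\sigma\,p)$. As $\eps\,\sigma\,p\rp e\,q$, we get $q\,(e\,q)$. So $e$ satisfies both arguments of $\pick$, and $(\eps\,\sigma)^\circ$ represents $\eps\,\sigma$.
\end{itemize}
For a sentence, this gives $P\eqi P^\circ$, and Lemma~\ref{lem_ku} gives $P^\circ\eqi P^*$. Finally, $\Gamma^*\vdash_iP^*$ implies $\Gamma^*\vdash_\eps P^*$, and therefore $\Gamma\vdash_\eps P$. The converse is Theorem~\ref{thm_sound}.
\end{proof}

\section{Polymorphic Libraries}
\label{sec_lib}

The previous translation looks at the rank of each sort, so it does not commute with the instantiation of sort variables. In this section, we use one oracle for all sorts. We show that this handles polymorphism, and that some loss is unavoidable. From now on, $\Sigma$ is empty.

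\subsection{Translation of Libraries}

\begin{definition}[Library]
A \emph{library} is a finite sequence of declarations over $\T_\eps$, each of which may use the previous ones. There are three kinds of declarations.
\begin{itemize}
\item A theorem $h:A$, with its proof.
\item A constant definition $c\,\vec a\lra t$, where $t$ has no free variable other than the sort variables $\vec a$.
\item A sort definition. It takes a predicate $P$ on a sort $\sigma$, with no free variable other than $\vec a$, and a proof of $\exists x.\,P\,x$. It introduces a sort $d\,\vec a$, functions $\mathit{rep}$ from $d\,\vec a$ to $\sigma$ and $\mathit{abs}$ from $\sigma$ to $d\,\vec a$, and the axioms $\mathit{abs}\,(\mathit{rep}\,y)=y$ and $P\,x\eqi\mathit{rep}\,(\mathit{abs}\,x)=x$.
\end{itemize}
\end{definition}

These are the definition mechanisms of \textsc{HOL Light}. Let $O$ be either one of the oracles $O_N$, or a variable oracle that is passed as a parameter to every declaration. The translation $t\mapsto t^\bullet$ is that of Section~\ref{sec_tr}, with the following changes.
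\begin{itemize}
\item We set $X_{\sigma\arr\tau}=\mathit{Exp}_O(X_\sigma,X_\tau)$ at all sorts, and $(\eps\,\sigma)^\bullet=\lambda p.\,\pick(p)$.
\item For a sort variable, $a^\bullet=a$ and $X_a=(a,\leq_a,\mu_a)$, where $\leq_a$ and $\mu_a$ are new variables. Every binder of $a$ also binds these two variables. In formulas and proofs, it binds in addition a hypothesis that $X_a$ is an ordered sort.
\item A constant or proof applied to a sort $\sigma$ receives the three components of $X_\sigma$. A proof also receives a proof that $X_\sigma$ is an ordered sort.
\item A defined constant $c$ becomes a constant $c^\bullet$ defined by $t^\bullet$.
\item For a sort definition, we define $d^\bullet\,\vec a$ as $\sigma^\bullet$. The order of $X_{d\,\vec a}$ is that of $X_\sigma$ restricted to $P^\bullet$, and its operator is $\lambda p.\,\mu_\sigma\,(\lambda x.\,P^\bullet x\wedge p\,x)$. With $\pick$ and $\approx$ taken in $X_\sigma$, we set
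\[
\mathit{rep}^\bullet=\lambda y.\,y,\qquad\mathit{abs}^\bullet=\lambda x.\,\pick(\lambda y.\,y\approx x,\ P^\bullet).
\]
\end{itemize}

\begin{theorem}[Translation of libraries]
\label{thm_lib}
Fix $O$ as above.
\begin{enumerate}
\item Every library is translated, declaration by declaration and in polynomial time, into definitions and theorems of $\T_c$, and then of $\T_i$. A theorem $A$ becomes $A^\bullet$, and then $(A^\bullet)^{Ku}$. No axiom is added. The output uses the symbol $\eps$ only inside $O_N$, and not at all if $O$ is $O_0$ or a variable.
\item Let $O=O_N$. Let $P$ be a sentence without $\eps$, defined constants or defined sorts, whose subterms have sorts of rank at most $N$. Then $\vdash_\eps P\eqi(P^\bullet)^{Ku}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The components of $X_\sigma$ are now built from those of the arguments of $\sigma$ by terms that depend only on its head symbol. So the translation commutes with the substitution of sorts as well as terms. It therefore preserves conversion, including the unfolding of definitions.

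We proceed by induction on the library. We maintain three invariants in $\T_c$: each sort constant sends ordered sorts to an ordered sort, each term constant belongs to its ordered sort, and each proof constant has a translated proof. All function sorts are $O$-exponentials by Lemma~\ref{lem_exp}. Given the invariants, the proofs of Lemmas~\ref{lem_cert} and~\ref{lem_ax} and of Theorem~\ref{thm_sound} therefore apply, without Proposition~\ref{prop_coh}. Abstraction and application of sorts are translated as described above. This settles theorems. For a constant definition, we record the certificate of $t$ as a lemma.

Consider a sort definition. The certificate of $P$ shows that $P^\bullet$ is a constructible subset of $X_\sigma$. The translated proof of $\exists x.\,P\,x$ shows that this subset is nonempty. So $X_{d\,\vec a}$ is an ordered sort. Its inclusion in $X_\sigma$ is the graph of $\mathit{rep}^\bullet$, and it is constructible by Proposition~\ref{prop_clo}(2). The function $\mathit{abs}^\bullet$ inverts this inclusion on $P^\bullet$ and is constant elsewhere. Its graph is constructible by Proposition~\ref{prop_clo}(1). The two axioms follow, since translated equality is $\approx$.

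For the time bound, we name the components of $X_\sigma$ by definitions, for each of the polynomially many sorts in use. Earlier declarations are referred to by name. Lemma~\ref{lem_ku} completes the first item.

For the second item, $\T_\eps$ proves $G_N$. When $r(\sigma\arr\tau)\leq N$, the injections of Proposition~\ref{prop_coh} show that $O_N$ is rich for $X_\sigma\times X_\tau$. Thus $X_{\sigma\arr\tau}$ contains all compatible functions. With $\rp$ defined from the new ordered sorts, Lemma~\ref{lem_bij} holds up to rank $N$, and the induction of Theorem~\ref{thm_back} applies to $P$.
\end{proof}

\subsection{The Price of Uniformity}

The translation $t\mapsto t^\circ$ keeps all functions when choice holds, whereas $t\mapsto t^\bullet$ is uniform in the sorts. We show that no relativization has both features.

\begin{definition}[Relativization]
A \emph{relativization} computably assigns two closed terms to each closed sort $\sigma$: a binary relation $\approx_\sigma$ on $\sigma^\circ$, and a term $e_\sigma$ of sort $((\sigma\arr o)\arr\sigma)^\circ$. They may mention $\eps$. The relations $\approx_o$ and $\approx_\iota$ are those of Section~\ref{sec_tr}. Terms are translated as in Definition~\ref{def_tr}, reading $x\in X_\sigma$ as $x\approx_\sigma x$ and replacing $\eps\,\sigma$ by $e_\sigma$.
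\begin{itemize}
\item It is \emph{sound} if $\T_c$ proves the translation of every sentence provable in $\T_\eps$, as well as the following facts. Each $\approx_\sigma$ is a partial equivalence relation that agrees on $X_\sigma$ with translated equality. The elements of $X_{\sigma\arr\tau}$ are compatible, and they are equivalent exactly when their graphs agree. Each $e_\sigma$ belongs to its domain.
\item It is \emph{exact} if $\T_\eps$ proves, for all $\sigma$ and $\tau$, that $X_{\sigma\arr\tau}$ contains every compatible function.
\item It is \emph{uniform} if there is a finite set $\mathcal F$ of sorts with variables such that the following holds. In $\approx_\sigma$ and $e_\sigma$, with definitions unfolded, $\eps$ occurs only at instances of members of $\mathcal F$ by sorts $\tau$ or $\tau^\circ$, where $\tau$ is a subexpression of $\sigma$.
\end{itemize}
\end{definition}

Uniformity holds whenever fixed polymorphic terms build the data of $\sigma\arr\tau$ from the data of $\sigma$ and $\tau$. The relativization $t\mapsto t^\circ$ is sound and exact. For $O=O_N$, the relativization $t\mapsto t^\bullet$ is sound and uniform.

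\begin{theorem}
\label{thm_nogo}
No relativization is sound, exact and uniform.
\end{theorem}

\begin{proof}
We argue in ZFC and suppose that such a relativization exists. Define two families of sorts by $\rho_0=\rho_0'=\iota$, $\rho_{n+1}=\rho_n\arr o$ and $\rho_{n+1}'=\rho_n'\arr\iota$. Let $S$ be the set of sorts at which $\eps$ occurs in some $\approx_{\rho_n}$ or $e_{\rho_n}$. Define $S'$ likewise from the $\rho_n'$.

The set $S\cap S'$ is finite. To see this, count in a sort the arrows whose codomain is not $o$. The sorts $\rho_n$ and $\rho_n^\circ$ have none, so by uniformity this count is bounded on $S$. The sorts $\rho_n'$ and $(\rho_n')^\circ$ have at least $n$, so only finitely many members of $S'$ stay within the bound.

Let $g$ be a subset of $\aleph_m$ that is generic over G\"odel's $L$ for the partial functions $\aleph_m\to2$ of size less than $\aleph_m$. We use two standard facts~\cite{Jec03}. This forcing adds no sequence of elements of $L$ of length less than $\aleph_m$. It is also weakly homogeneous, so $g$ is not ordinal definable in $L[g]$. By the first fact, we can take $m$ so large that the sorts $(\sigma\arr o)\arr\sigma$ with $\sigma\in S\cap S'$ have the same standard interpretation in $L$ and in $L[g]$. Our assumption is an arithmetical statement, so it still holds in $L[g]$, where we now work.

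Consider the standard model of $\T_c$, with full function spaces, and interpret $\eps$ as follows.
\begin{itemize}
\item At the sorts in $S\cap S'$, it is the first choice operator in the canonical well-ordering of $L$.
\item At the other sorts in $S'$, it is any choice operator.
\item At all remaining sorts, it is a constant function with a definable value.
\end{itemize}
Each $\approx_{\rho_n}$ and each $e_{\rho_n}$ is then ordinal definable.

The exactness statement for $\rho_n'\arr\iota$ mentions $\eps$ only at sorts in $S'$. On these sorts, our model agrees with a model of $\T_\eps$. So this statement is true, and every map $X_{\rho_n'}\to X_\iota$ is represented in $X_{\rho_{n+1}'}$.

The theory $\T_\eps$ proves that there is an injective $f$ of sort $\rho_n\arr\rho_n'$. It also proves that, for all such $f$ and all $k$ of sort $\rho_{n+1}'$, there is a predicate $p$ with $\forall x.\,p\,x\eqi k\,(f\,x)=0$. By soundness, the translations of these statements are true. Given $Y\subseteq X_{\rho_n}$, choose $k$ to vanish exactly on the image of $Y$ under $f$. This shows that every subset of $X_{\rho_n}$ is represented in $X_{\rho_{n+1}}$.

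By induction on $n$, we get an ordinal definable bijection between $X_{\rho_n}$ and the iterated power set $\mathcal P^n(\omega)$. By soundness again, $e_{\rho_n}$ gives an ordinal definable choice function on the nonempty subsets of $\mathcal P^n(\omega)$. Zermelo's construction turns it into an ordinal definable well-ordering. So every element of $\mathcal P^n(\omega)$ is ordinal definable.

Finally, $L$ contains an injection from $\aleph_m$ into $\mathcal P^m(\omega)$. The image of $g$ belongs to $\mathcal P^{m+1}(\omega)$, so $g$ is ordinal definable. This is a contradiction.
\end{proof}

\section{Constructivization of First-Order Statements}
\label{sec_geo}

A translated theorem speaks about ordered sorts. In this section, we show that first-order theorems can be recovered for arbitrary inhabited sorts, even when their proofs use higher-order choice.

An \emph{elementary statement} is a closed formula $\Pi\vec a:\Set.\ \Pi\vec x.\ \Prf\varphi$ of the following form. The variables $\vec x$ stand for individuals, functions and predicates over the sorts $\iota,\vec a$, and they include an individual of each sort in $\vec a$. The proposition $\varphi$ is first-order in $\vec x$, $0$, $s$ and $=$, with quantifiers over $\iota$ and $\vec a$.

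A \emph{positive} proposition is built from atoms with $\top,\bot,\wedge,\vee,\exists$. A \emph{geometric implication} has the form $\forall\vec v.\,\theta\imp\theta'$, with $\theta$ and $\theta'$ positive. An elementary statement is \emph{geometric} if $\varphi$ is $\psi_1\wedge\dots\wedge\psi_m\imp\psi$, where $\psi$ and the $\psi_i$ are geometric implications.

\begin{example}
The axioms of commutative rings and the recursion equations for $x^n$ are geometric implications, and $\exists n.\,x^n=0$ is positive. So a statement that derives nilpotence from ring equations is geometric. Such statements are often proved with prime ideals and Zorn's lemma. The $\Pi^0_2$ sentences of arithmetic can also be written in this form, using predicates for the graphs of primitive recursive functions.
\end{example}

\begin{theorem}[Constructivization]
\label{thm_geo}
If an elementary statement $A$ is a theorem of a library, then $\T_i$ proves $A^{Ku}$. If $A$ is geometric, then $\T_i$ proves $A$. These proofs do not use the symbol $\eps$. For each fixed $A$, they are computed in time polynomial in the size of the library, with a degree that does not depend on $A$.
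\end{theorem}

\begin{proof}
We first prove $A$ in $\T_c$. Fix $\vec a$ and $\vec x$, which form a many-sorted structure $M$, and assume $\neg\varphi$.

\emph{A countable counterexample.} Add countably many new constants of each sort $a_i$, and enumerate the sentences $\chi_n$ of the resulting first-order language. Call a finite set of sentences \emph{satisfiable} if some values of its new constants make it true in $M$. Start from $\{\neg\varphi\}$. At step $n$, add $\chi_n$ if the result is satisfiable, and add $\neg\chi_n$ otherwise. If we added $\chi_n=\exists v.\,\chi$, we also add $\chi[v\leftarrow k]$. Here $k$ is the first unused constant if $v$ has sort $a_i$, and the least numeral that preserves satisfiability if $v$ has sort $\iota$.

This recursion uses no choice. Its union is a complete consistent theory with witnesses, so its term model $M'$ satisfies $\neg\varphi$. Each closed term of sort $\iota$ is equal in $M'$ to exactly one numeral, so we can identify this sort with $\N$. We represent the other elements by the least numbers of their terms. Let $D\subseteq\N$ be the set of numbers of the sentences in the theory. The carriers, relations and function graphs of $M'$ are first-order definable in $(\N,+,\times,D)$.

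\emph{Applying the translated theorem.} Translate the library with a variable oracle, and instantiate this oracle with $(\N,\{(n,n)\mid n\in D\})$. Then $D$ is constructible. The theory $\T_\eps$ proves that functions satisfying the recursion equations of $+$ and $\times$ exist. The translation of this fact shows that their graphs are constructible. By Proposition~\ref{prop_clo}(1), so are the carriers, relations and graphs of $M'$.

As in a sort definition, restrict $X_\iota$ to each carrier to obtain an ordered sort. By Proposition~\ref{prop_clo} and Lemma~\ref{lem_curry}, the functions and predicates of $M'$ are represented by elements of the corresponding exponentials. We instantiate $A^\bullet$ with these data. Translated equality is $\approx$, and the translated quantifiers range over the carriers of $M'$. So we obtain $M'\models\varphi$, a contradiction.

Thus $\T_c$ proves $A$. Apart from the translated library, this proof depends only on $A$. Lemma~\ref{lem_ku} gives $A^{Ku}$ in $\T_i$.

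\emph{Removing the double negations.} We use Friedman's trick~\cite{Fri78}, with the Kuroda-style translation of~\cite{vdB19,Tra25}. Let $R$ be a new propositional variable, passed as a parameter to every declaration, and let $j\,p=(p\imp R)\imp R$. The translation $t\mapsto t^R$ makes the replacements
\begin{align*}
\mathit{Prf}&\mapsto\lambda p.\,\Prf(j\,p)&\forall&\mapsto\lambda a.\lambda p.\,\forall\,a\,(\lambda x.\,j\,(p\,x))\\
{\imp}&\mapsto\lambda p.\lambda q.\,p\imp j\,q&\neg&\mapsto\lambda p.\,p\imp R.
\end{align*}
It preserves conversion. The translated deduction rules follow from three facts: $p$ implies $j\,p$; $j\,p$ and $p\imp j\,q$ imply $j\,q$; and $j\,\bot$ is equivalent to $R$. The excluded middle becomes the tautology $j\,(p\vee(p\imp R))$. As in Lemma~\ref{lem_ku}, $(x=y)^R$ is equivalent to $j\,(x=y)$, and the translated Peano axioms follow. We thus get a proof of $A^R$ in $\T_i$ in linear time.

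For positive $\theta$, an induction gives $j\,\theta^R\eqi j\,\theta$. So for a geometric implication $\psi=\forall\vec v.\,\theta\imp\theta'$, the proposition $j\,\psi^R$ is equivalent to $\forall\vec v.\,\theta\imp j\,\theta'$. In particular, each $\psi_i$ implies $j\,\psi_i^R$.

Now let $A$ be geometric with conclusion $\psi=\forall\vec v.\,\theta\imp\theta'$, and assume $\psi_1,\dots,\psi_m$. From $A^R$ we obtain $\forall\vec v.\,\theta\imp j\,\theta'$ for every $R$. Fix $\vec v$ satisfying $\theta$, and take $\theta'$ for $R$. We get $(\theta'\imp\theta')\imp\theta'$, hence $\theta'$.
\end{proof}

\section{Conclusion}

Excluded middle, extensionality and Hilbert's choice can be eliminated together from higher-order arithmetic, at polynomial cost. For monomorphic sentences, the translation is sound and has the characterization property. Polymorphic libraries can be translated without adding any axiom to intuitionistic higher-order arithmetic, and their geometric theorems keep their statements.

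\paragraph{Future work.}
The translations have not been implemented, and their proofs have not been machine-checked. An implementation requires a formalization of Section~\ref{sec_con} and a generator of certificates. The resulting files could then be passed to \textsc{Construkti}~\cite{Tra24a}. Our bounds concern the time needed to produce proofs, not to check them, and the size of the certificates will matter for large libraries. We have also not treated user-defined rewrite rules other than definitions.

\paragraph{Related work.}
The closest translation is that of Brown and Rizkallah~\cite{BR13}. It combines double negations with a relativization in the style of Gandy~\cite{Gan56}, and it eliminates the excluded middle and extensionality. The last step of our translation is Traversi\'e's~\cite{Tra24a}.

The relative consistency of choice and its conservativity for arithmetic go back to G\"odel~\cite{God40}. Mathias~\cite{Mat01} developed constructibility in set theories of the strength of simple type theory. Section~\ref{sec_con} adapts this classical material, and we claim no new consistency result. To our knowledge, the new points are the tower of oracles and its coherence, which give the characterization property, together with the polynomial translation of polymorphic libraries and Theorem~\ref{thm_nogo}.

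Rathjen~\cite{Rat16} showed that adding an ambient set theory or type theory with choice to a geometric theory yields no new geometric consequences. His argument uses forcing, relative constructibility and infinitary completeness, and Theorem~\ref{thm_geo} shares its idea of working in a constructible universe over countable data. He also showed that classical first-order proofs of geometric implications can be made intuitionistic feasibly~\cite{Rat21}. Theorem~\ref{thm_geo} gives a feasible transformation, for each fixed statement, of proofs that use higher-order logic and choice.

\end{document}
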